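# Optimal guarantees for online Sharpe ratio maximization with a given target, based on proximal gradient algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the Sharpe ratio of the best constant portfolio a long-only, fully invested strategy can earn in a backtest, when the returns are arbitrary numbers in $[-1,1]$. Without prior information, no constant fraction can be guaranteed. Suppose therefore that some constant portfolio is known to reach a Sharpe ratio of at least $h\le 1/2$ with volatility at least $\delta$, and that the horizon is known and sufficiently long. As $\delta\to0$, the best Sharpe ratio that a deterministic strategy can guarantee is
$$(1+o(1))\,h\sqrt{\frac{2}{(1+h^2)\ln(1/\delta)}}.$$
Randomization improves the dependence on $\delta$ exponentially. On markets fixed in advance, with at least $\log_2\ln(1/\delta)$ assets, the best guaranteed expected Sharpe ratio has order $h/\sqrt{\ln\ln(1/\delta)}$. We also find the exact deterministic competitive ratio against any compact range of positive Sharpe ratios and volatilities, in the limit where both are small per period. All these guarantees are attained by online proximal gradient algorithms.

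**Keywords:** Fractional optimization · online optimization · proximal gradient algorithm · Sharpe ratio · competitive ratio

**Mathematics Subject Classification:** 90C32 · 68W27 · 91G10

## 1 Introduction

Online fractional optimization concerns a ratio whose data arrive one period at a time. In period $t=1,\dots,T$, a strategy chooses $x_t$ in a convex set $\Omega$, and only then learns two convex functions $f_t$ and $g_t\ge0$. The sequence $X=(x_1,\dots,x_T)$ is scored by
$$H(X):=\frac{m(X)}{\sqrt{v(X)}},\qquad m(X):=-\frac1T\sum_{t=1}^Tf_t(x_t),\qquad v(X):=\frac1T\sum_{t=1}^Tg_t(x_t)^2. \tag{1.1}$$
We identify a point $x\in\Omega$ with the constant sequence. Maximizing $H(x)$ in hindsight is a concave-convex fractional program [5].

The main special case is portfolio selection. Here $\Omega$ is the unit simplex in $\mathbb R^N$, a *market* is a sequence of return vectors $r_1,\dots,r_T\in[-1,1]^N$, and $f_t(x)=-r_t^\top x$, $g_t(x)=|r_t^\top x|$. The volatility and the backtest Sharpe ratio are
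$$\sigma(X):=\sqrt{v(X)-m(X)^2},\qquad S(X):=m(X)/\sigma(X).$$
A ratio with zero denominator is $+\infty$, $0$ or $-\infty$ according to the sign of its numerator. If $m(X)>0$, then
$$S(X)=\frac{H(X)}{\sqrt{1-H(X)^2}}\ge H(X). \tag{1.2}$$

Lin, Cai, Lai and Li [8] showed that a proximal gradient algorithm (PGA), started from a portfolio with nonnegative mean, globally maximizes a regularized Sharpe ratio on a window of past returns. They evaluate the resulting strategy by its backtest Sharpe ratio, on which global optimality within each window gives no guarantee. For the growth rate of wealth, Cover's universal portfolio [4] asymptotically matches the best constant portfolio on every market. Even-Dar, Kearns and Wortman [6] showed that such a result is impossible for the Sharpe ratio. It remains to determine how much can be guaranteed.

Some prior information is indispensable (Proposition 4.1), so we give the strategy a target. Let $\mathcal M(h,\delta)$ be the set of markets in which some $x\in\Omega$ has $S(x)\ge h$ and $\sigma(x)\ge\delta$. Define
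$$V_T^{\rm det}(h,\delta):=\sup_{\text{deterministic}}\ \inf_{\mathcal M(h,\delta)}S(X),\qquad V_T^{\rm ran}(h,\delta):=\sup_{\text{randomized}}\ \inf_{\mathcal M(h,\delta)}\mathbb E\,S(X).$$
The suprema run over strategies that know $N,T,h,\delta$ and the past returns. The market is fixed before the strategy draws its random numbers.

We make three contributions. In each of them, $T$ is large relative to the other parameters.

1. For $N\ge2$ and fixed $h\in(0,1/2]$, we show that $V_T^{\rm det}$ is asymptotic to $h\sqrt{2/((1+h^2)\ln(1/\delta))}$ as $\delta\to0$ (Theorem 4.2). One projected gradient step per period attains this value.

2. For $h\in(0,1/2]$, small $\delta$ and $N\ge\log_2\ln(1/\delta)$, we show that $V_T^{\rm ran}$ equals $h/\sqrt{\ln\ln(1/\delta)}$ up to absolute constants (Theorem 4.3). The advantage of randomization is therefore unbounded.

3. We give an exact formula for the deterministic competitive ratio against the portfolios whose Sharpe ratio and volatility lie in a given compact subset of $(0,\infty)^2$, in the limit where this set is scaled to zero (Theorem 4.5). If each of the two quantities ranges over a factor $K$, the ratio is $4K/(1+K)^2$.

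To our knowledge, matching bounds for the realized Sharpe ratio on arbitrary markets were not previously available.

Section 2 reviews related work. Section 3 develops two algorithms for the general problem (1.1). Section 4 applies them to the Sharpe ratio and constructs the markets that prove their optimality. Section 5 concludes.

## 2 Related works

### 2.1 Lin, Cai, Lai and Li's approach

To minimize $f/g$ over $\Omega$, the PGA of [8] iterates
$$x^{k+1}=P_\Omega\Big(x^k-\alpha\nabla f(x^k)+\alpha\frac{f(x^k)}{g(x^k)}\nabla g(x^k)\Big),$$
where the projection $P_\Omega$ is the proximity operator of the indicator of $\Omega$. Each iteration is one gradient step on Dinkelbach's subtractive problem [5]. Suppose that $f$ and $g>0$ are smooth, convex and semi-algebraic, that $\Omega$ is closed, convex and semi-algebraic, and that the level sets are bounded. For a small step size, the limit is then a global minimizer whenever $f(x^0)\le0$.

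Our algorithms also take gradient steps on subtractive problems. The new difficulty is that the right weight on the risk depends on the final volatility of the best portfolio. This is unknown while trading, and risk already taken cannot be undone.

### 2.2 Even-Dar, Kearns and Wortman's approach

The paper [6] rules out vanishing regret for the Sharpe ratio by using return sequences with a common beginning and different endings. Its positive results concern modified criteria, namely a bicriteria measure and a localized mean-variance measure. Our deterministic examples also use a common beginning, with an ending available at every time.

Mannor and Shimkin [10] found a related obstruction for ratios of cumulative reward to cumulative duration. Vanishing regret is possible for sums of one-period variances [11], and for the Sharpe ratio in bandit problems with independent, identically distributed rewards [3].

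### 2.3 Zinkevich's approach

We use the standard bound for online projected gradient descent [12], on intervals of periods.

**Lemma 2.1.** *Let $C$ be compact and convex with diameter at most $D$. Let $\|d_t\|\le L$, $z_1\in C$ and $z_{t+1}=P_C(z_t-\alpha d_t)$, where $\alpha=D/(L\sqrt T)$. Then, for every interval $I\subseteq\{1,\dots,T\}$ and every $z\in C$,*
$$\sum_{t\in I}\langle d_t,z_t-z\rangle\le LD\sqrt T.$$

*Proof.* Since $P_C$ is nonexpansive, $2\alpha\langle d_t,z_t-z\rangle\le\|z_t-z\|^2-\|z_{t+1}-z\|^2+\alpha^2L^2$. Sum over $t\in I$. ∎

Two further ideas are borrowed. The use of the Cauchy–Schwarz inequality in Proposition 3.1 is a pathwise analogue of the Hansen–Jagannathan bound [7]. Truncated exponential thresholds, which appear in Algorithm 2, are a standard device in random decompositions of graphs and metric spaces [1, 9]. For background on combining online learners, see [2].

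## 3 Proximal gradient algorithms for online fractional optimization problems

We make the following assumptions on (1.1). The symbol $\nabla$ denotes any subgradient.

**Assumption 1.** The set $\Omega\subset\mathbb R^N$ is compact and convex, with diameter at most $D$. The functions $f_t,g_t$ are convex and fixed in advance. On $\Omega$, their subgradients have norm at most $G$, and $0\le g_t\le1$.

**Assumption 2.** For known $\gamma>0$ and $\delta\in(0,1)$, some $x^*\in\Omega$ satisfies $s:=\sqrt{v(x^*)}\ge\delta$ and $m(x^*)\ge\gamma s$.

The number $s\in[\delta,1]$ is unknown. Besides the Sharpe ratio, the model covers the Sortino ratio, for which $g_t(x)=\max\{-r_t^\top x,0\}$.

### 3.1 Development of the algorithms

The first algorithm adjusts its tolerance for risk according to the risk it has already taken. A *schedule* is a locally square-integrable function $y:[0,\infty)\to[y_0,\infty)$, where $y_0>0$. We write $\|y\|_\tau:=(\int_0^\tau y^2)^{1/2}$.

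> **Algorithm 1: Online PGA**
>
> **Initialization:** Choose a schedule $y$ and $x_1\in\Omega$. Set $\tau_0=0$, $L=G(1+1/y_0)$ and $\alpha=D/(L\sqrt T)$.
>
> For $t=1,\dots,T$:
> 1. Play $x_t$ and observe $f_t,g_t$.
> 2. Define $\tau_t$ by $\int_{\tau_{t-1}}^{\tau_t}y^2=g_t(x_t)^2/T$, and set $\xi_t=\sqrt{T(\tau_t-\tau_{t-1})}$.
> 3. Set $x_{t+1}=P_\Omega\big(x_t-\alpha\nabla f_t(x_t)-\alpha\xi_t\nabla g_t(x_t)\big)$.

The second algorithm simulates one learner for each possible order of magnitude of $s$. Set
$$M:=\lceil\log_2(1/\delta)\rceil,\qquad s_j:=2^j\delta,\qquad \ell_t^j:=f_t+\frac{\gamma}{2s_j}\,g_t^2\qquad(0\le j\le M).$$
Learner $j$ minimizes the losses $\ell_t^j$, which are convex on $\Omega$. It competes both with the fixed points of $\Omega$ and with learner $j+1$. The algorithm follows the highest learner whose accumulated risk has passed a random threshold.

> **Algorithm 2: Randomized online PGA**
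>
> **Initialization:** Set $L=G(1+\gamma/\delta)$ and $\alpha=D/(L\sqrt T)$. For $0\le j\le M$, choose $z_1^j\in\Omega$ and set $\beta_1^j=u_0^j=0$. Draw $\theta_1,\dots,\theta_M\in(0,1)$ independently, with distribution function $F(u)=((M+1)^u-1)/M$.
>
> For $t=1,\dots,T$:
> 1. Set $x_t^{M+1}=z_t^M$, and $x_t^j=(1-\beta_t^j)z_t^j+\beta_t^jx_t^{j+1}$ for $j=M,\dots,0$.
> 2. Let $J_t$ be the largest $j\ge1$ with $u_{t-1}^j\ge\theta_j$, or $0$ if there is none. Play $x_t=x_t^{J_t}$ and observe $f_t,g_t$.
> 3. For $0\le j\le M$, let $d_t^j=\nabla f_t(x_t^j)+(\gamma/s_j)\,g_t(x_t^j)\nabla g_t(x_t^j)$, and update
> $$z_{t+1}^j=P_\Omega(z_t^j-\alpha d_t^j),\qquad \beta_{t+1}^j=P_{[0,1]}\Big(\beta_t^j-\frac{\alpha}{D^2}\langle d_t^j,x_t^{j+1}-z_t^j\rangle\Big),\qquad u_t^j=u_{t-1}^j+\frac{16\,g_t(x_t^j)^2}{Ts_j^2}.$$

For either algorithm, we write $R:=LD/\sqrt T$. This quantity tends to zero as $T\to\infty$.

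### 3.2 Analysis of the deterministic algorithm

We first show that the performance of Algorithm 1 is controlled by the single number $\tau_T$.

**Proposition 3.1.** *Under Assumption 1, let $X$ be generated by Algorithm 1, and let $\tau=\tau_T$. Then $v(X)=\|y\|_\tau^2$, and every $x\in\Omega$ satisfies*
$$m(X)\ge m(x)-\sqrt{\tau\,v(x)}+\int_0^\tau y-R. \tag{3.1}$$

*Proof.* Step 2 gives $v(X)=\|y\|_\tau^2$ and $0\le\xi_t\le1/y_0$. Lemma 2.1 and the convexity of $f_t+\xi_tg_t$ yield
$$m(X)\ge m(x)-\frac1T\sum_t\xi_tg_t(x)+\frac1T\sum_t\xi_tg_t(x_t)-R.$$
Since $\frac1T\sum_t\xi_t^2=\tau$, the Cauchy–Schwarz inequality bounds the first average by $\sqrt{\tau v(x)}$. It also gives
$$\frac{\xi_tg_t(x_t)}{T}=\Big((\tau_t-\tau_{t-1})\int_{\tau_{t-1}}^{\tau_t}y^2\Big)^{1/2}\ge\int_{\tau_{t-1}}^{\tau_t}y.$$
Summing over $t$ proves (3.1). ∎

**Theorem 3.2.** *Under Assumptions 1 and 2, let $\lambda:=3+\ln(1/\delta)$, and run Algorithm 1 with*
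$$y(\tau)=\gamma^{-1}\min\{1,\ \delta e^{\lambda\tau/\gamma^2}\},\qquad y_0=\delta/\gamma.$$
*If $R<\gamma\delta/(4\lambda)$, then $m(X)>0$ and $H(X)\ge\gamma\sqrt{2/\lambda}$.*

*Proof.* Let $Y(w):=\min\{1,\delta e^{\lambda w}\}$, $u:=\tau_T/\gamma^2$ and $A:=\int_0^uY$. Then $v:=v(X)=\int_0^uY^2$. Apply (3.1) with $x=x^*$ and use $1-\sqrt u\ge(1-u)/2$. This gives
$$\frac{\lambda}{\gamma}\Big(m(X)+R-\gamma\sqrt{2v/\lambda}\Big)\ \ge\ \lambda A-\sqrt{2\lambda v}+\frac{s\lambda(1-u)}2=:\Delta .$$
It suffices to prove that $\Delta\ge\delta/4$. Note that $Y$ reaches $1$ at $u_1:=1-3/\lambda$.

If $u\le u_1$, then $\lambda A=Y(u)-\delta$, $2\lambda v\le Y(u)^2$ and $\lambda(1-u)\ge3$. Hence $\Delta\ge-\delta+3s/2\ge\delta/2$.

If $u=u_1+w/\lambda$ with $w>0$, then $\lambda A=1-\delta+w$ and $2\lambda v\le1+2w$. Since $1+w-\sqrt{1+2w}\ge0$ and $s\le1$,
$$\Delta\ge-\delta+s\Big(1+w-\sqrt{1+2w}+\frac{3-w}2\Big)\ge-\delta+\frac{5s}4\ge\frac\delta4 .$$
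The second inequality uses $\sqrt{1+2w}\le\frac54+\frac w2$. ∎

### 3.3 Analysis of the randomized algorithm

We begin with the regret of each simulated learner.

**Lemma 3.3.** *Under Assumption 1, let $I$ be an interval of periods and $0\le j\le M$. Suppose that $(w_t)$ is a constant sequence in $\Omega$, or that $w_t=x_t^{j+1}$ for all $t$. Then*
$$\frac1T\sum_{t\in I}\big(f_t(x_t^j)-f_t(w_t)\big)\le\frac{\gamma}{2s_jT}\sum_{t\in I}\big(g_t(w_t)^2-g_t(x_t^j)^2\big)+2R. \tag{3.2}$$

*Proof.* We have $\|d_t^j\|\le L$, so $e_t:=\langle d_t^j,x_t^{j+1}-z_t^j\rangle$ satisfies $|e_t|\le LD$. Moreover,
$$\langle d_t^j,x_t^j-z_t^j\rangle=\beta_t^je_t,\qquad\langle d_t^j,x_t^j-x_t^{j+1}\rangle=(\beta_t^j-1)e_t.$$
By Lemma 2.1 on $[0,1]$, each of these expressions sums over $I$ to at most $TR$. By Lemma 2.1 on $\Omega$, so does $\langle d_t^j,z_t^j-w\rangle$ for fixed $w\in\Omega$. Thus $\sum_{t\in I}\langle d_t^j,x_t^j-w_t\rangle\le2TR$ in both cases. The convexity of $\ell_t^j$ gives (3.2). ∎

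The next bound holds for every choice of the thresholds.

**Proposition 3.4.** *Under Assumptions 1 and 2, suppose that*
$$2(M+1)R+\frac{\gamma}{T\delta}\le\frac{\gamma\delta}8. \tag{3.3}$$
*Then Algorithm 2 satisfies, with $J:=J_T$,*
$$m(X)\ge\frac{\gamma\delta}8+\frac{\gamma\,v(X)}{2s_J}. \tag{3.4}$$

*Proof.* The index $J_t$ is nondecreasing, so $I_j:=\{t:J_t=j\}$ and $B_j:=\{t:J_t\le j\}$ are intervals. Let $k$ be the least index with $s_k\ge s$. Then $k\le M$ and $s_k<2s$. Telescoping separately for each $t$ gives
$$\begin{aligned}T\big(m(x^*)-m(X)\big)={}&\sum_{j<k}\sum_{t\in B_j}\big(f_t(x_t^j)-f_t(x_t^{j+1})\big)+\sum_{t\in B_k}\big(f_t(x_t^k)-f_t(x^*)\big)\\&+\sum_{j>k}\sum_{t\in I_j}\big(f_t(x_t^j)-f_t(x^*)\big).\end{aligned}$$
Divide by $T$ and apply (3.2) to each of the $M+1$ sums over $t$. Apart from the error $2(M+1)R$, three kinds of terms appear.

* *Terms containing $g_t(x^*)^2$.* The sets $B_k$ and $I_j$, $j>k$, partition the periods, and $s_j\ge s$ for $j\ge k$. These terms total at most $\gamma s/2$.

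* *Terms containing $+g_t(x_t^{j+1})^2$ with $j<k$.* For $t\in B_j$ we have $u_{t-1}^{j+1}<\theta_{j+1}<1$. Hence $\frac1T\sum_{t\in B_j}g_t(x_t^{j+1})^2\le s_{j+1}^2/16+1/T$. These terms total at most
$$\sum_{j<k}\Big(\frac{\gamma s_j}8+\frac{\gamma}{2s_jT}\Big)\le\frac{\gamma s}4+\frac\gamma{T\delta}.$$

* *Negative terms.* The $j$-th sum runs over a set containing $I_j$, and $I_j$ is empty for $j>J$. These terms total at most $-\gamma v(X)/(2s_J)$.

Now use $m(x^*)\ge\gamma s$, $s\ge\delta$ and (3.3). ∎

By (3.4), the ratio can be small only if the algorithm has taken little risk since its last switch, relative to $s_J$. The distribution of the thresholds makes this unlikely.

**Theorem 3.5.** *Under Assumptions 1 and 2 and condition (3.3), Algorithm 2 always has $m(X)>0$. For every $\eta\in(0,1)$,*
$$\mathbb P\Big(H(X)<\frac\gamma8\sqrt{\frac{\eta}{2\ln(M+1)}}\Big)\le\eta .$$
*Consequently, $\mathbb E\,H(X)\ge\gamma/\big(17\sqrt{\ln(M+1)}\big)$.*

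*Proof.* Positivity follows from (3.4). If $J=0$, then (3.4) and the inequality of arithmetic and geometric means give $H(X)\ge\gamma/2$.

Suppose that $J\ge1$, and define the overshoot $W:=u_{T-1}^J-\theta_J\ge0$. The algorithm follows learner $J$ in all periods after the one in which $u^J$ reaches $\theta_J$. That period increases $u^J$ by at most $16/(Ts_J^2)$. Therefore
$$v(X)+1/T\ge s_J^2W/16.$$
Condition (3.3) implies $\delta/8\ge1/(2s_JT)$. So (3.4) gives $m(X)\ge\gamma(v(X)+1/T)/(2s_J)$, and hence
$$H(X)\ge\gamma\sqrt W/8. \tag{3.5}$$

The numbers $u_j:=u_{T-1}^j$ do not depend on the thresholds. Extend $F$ by $1$ on $[1,\infty)$. On $(0,1)$ we have $F'=(F+1/M)\ln(M+1)$, so for $\epsilon>0$,
$$\mathbb P(u_j-\epsilon<\theta_j\le u_j)\le\epsilon\,\big(F(u_j)+1/M\big)\ln(M+1).$$
By independence,
$$\mathbb P(J\ge1,\ W<\epsilon)\le\epsilon\ln(M+1)\sum_{j=1}^M\Big(F(u_j)+\frac1M\Big)\prod_{i>j}\big(1-F(u_i)\big)\le2\epsilon\ln(M+1),$$
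because $F(u_j)\prod_{i>j}(1-F(u_i))=\mathbb P(J=j)$. Taking $\epsilon=\eta/(2\ln(M+1))$ and using (3.5) proves the tail bound. Integrating this bound on the quantiles over $\eta\in(0,1)$ gives $\mathbb E\,H(X)\ge\gamma/(12\sqrt{2\ln(M+1)})$, and $12\sqrt2<17$. ∎

## 4 Sharpe ratio maximization and worst-case examples

We return to portfolios, with $N\ge2$. Assumption 1 holds with $D=\sqrt2$ and $G=\sqrt N$. By (1.2), every market in $\mathcal M(h,\delta)$ satisfies Assumption 2 with
$$\gamma:=h/\sqrt{1+h^2},$$
and the bounds of Section 3 on $H(X)$ also hold for $S(X)$.

Each example below has two phases. In the second phase all assets have the same return, which a fully invested strategy cannot avoid.

### 4.1 An example showing that prior information is needed

**Proposition 4.1.** *Let $0<h\le1/20$ and $T\ge h^{-2}$. For every randomized strategy, at least one of the following holds.*

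*(i) On some market with $\sup_xS(x)\ge h$, we have $\mathbb P(S(X)\le0)\ge1/2$.*

*(ii) On some market with $\sup_xS(x)\ge1$, we have $\mathbb P(S(X)\le8h)\ge1/2$.*

*Proof.* Choose $\omega\in[5h^2,6h^2]$ with $\omega T$ an integer. For $\omega T$ periods, let asset 1 return $1$ and the others return $0$. Let $a$ be the sum of the strategy's returns in these periods, divided by $T$.

If $\mathbb P(a\le\omega/2)\ge1/2$, let all later returns be $-\omega/(2(1-\omega))$. Asset 1 has $m=\omega/2$ and $v\le5\omega/4$, so its Sharpe ratio is at least $\sqrt{\omega/5}\ge h$. This gives (i).

Otherwise, let all later returns be $\omega$. Asset 2 has Sharpe ratio $\sqrt{(1-\omega)/\omega}\ge1$. When $a>\omega/2$, we have $m(X)\le3a$ and $v(X)\ge a^2/\omega$. Thus $H(X)\le3\sqrt6\,h$, and (1.2) gives (ii). ∎

Letting $h\to0$ shows that, over long horizons, no positive constant fraction of $\sup_xS(x)$ can be guaranteed with probability greater than $1/2$.

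### 4.2 The optimal deterministic guarantee

**Theorem 4.2.** *Fix $h\in(0,1/2]$ and $\epsilon>0$. For all sufficiently small $\delta$, every $N\ge2$ and all sufficiently large $T$,*
$$\gamma\sqrt{\frac{2}{3+\ln(1/\delta)}}\ \le\ V_T^{\rm det}(h,\delta)\ \le\ (1+\epsilon)\,\gamma\sqrt{\frac2{\ln(1/\delta)}}.$$

*Proof.* The first inequality follows from Theorem 3.2. For the second, suppose that a deterministic strategy guarantees $S(X)\ge b>0$ on $\mathcal M(h,\delta)$. Then it guarantees $m(X)\ge\bar b\sqrt{v(X)}$, where $\bar b:=b/\sqrt{1+b^2}$.

Let $\zeta:=1/\ln(1/\delta)\le1$ and $\omega:=\lceil(1+\zeta)\gamma^2T\rceil/T$. Since $\gamma^2\le1/5$, we have $\omega\le1/2$ for large $T$. Consider a first phase in which asset 1 returns $1$ and the others return $0$. Let $a(u)\in[0,1]$ be the strategy's return in period $\lceil uT\rceil$ of this phase, and set
$$A(u):=\int_0^ua,\qquad B(u):=\int_0^ua^2,\qquad Q(u):=3\delta+A(u).$$

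*The exposure cannot grow quickly.* End the first phase after any $k\le\omega T$ periods. Let all later returns be $0$, except in the last $\lceil T/2\rceil$ periods, where they are $3\delta$. Asset 2 has Sharpe ratio at least $1$ and volatility at least $\delta$. The guarantee therefore gives
$$A(k/T)+2\delta\ge\bar b\sqrt{B(k/T)}.$$
For $T\ge1/\delta$, rounding $u$ up to a multiple of $1/T$ yields
$$B(u)\le Q(u)^2/\bar b^2\qquad(0\le u\le\omega).$$
Put $\Lambda:=\ln(Q(\omega)/Q(0))=\int_0^\omega a/Q$. The Cauchy–Schwarz inequality and integration by parts give
$$\Lambda^2\le\omega\int_0^\omega\frac{B'}{Q^2}=\omega\Big(\frac{B(\omega)}{Q(\omega)^2}+2\int_0^\omega\frac{BQ'}{Q^3}\Big)\le\frac{\omega(1+2\Lambda)}{\bar b^2}. \tag{4.1}$$

*The exposure must become large.* End the first phase after $\omega T$ periods, and let all later returns be $-A(\omega)/(1-\omega)$. Then $m(X)=0$, so this market is not in $\mathcal M(h,\delta)$. Asset 1 has volatility at least $\sqrt{\omega(1-\omega)}\ge\delta$. If $A(\omega)\le\zeta\omega/4$, then its value of $H^2$ would be at least
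$$\frac{(\omega-A(\omega))^2}{\omega+2A(\omega)^2}\ge\gamma^2\,\frac{(1+\zeta)(1-\zeta/4)^2}{1+\zeta^2/16}\ge\gamma^2,$$
and its Sharpe ratio would be at least $h$. Hence $A(\omega)>\zeta\omega/4$, and
$$\Lambda\ge\ln\frac{\zeta\gamma^2}{12\delta}=(1-o(1))\ln(1/\delta).$$

The function $(1+2\Lambda)/\Lambda^2$ is decreasing. So (4.1) gives $\bar b^2\le(2+o(1))\gamma^2/\ln(1/\delta)$ as $\delta\to0$. In particular $\bar b\to0$, so $b/\bar b\to1$. ∎

### 4.3 The optimal randomized guarantee

The preceding example chooses its ending from knowledge of the strategy's exposure. Against a randomized strategy, we instead let the largest available exposure fall by random amounts. A strategy that takes enough exposure to cover the final loss is then unlikely to be able to keep it for long.

**Theorem 4.3.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $h\in(0,1/2]$, $0<\delta\le\min\{h^2/4,e^{-16}\}$ and $N\ge\log_2\ln(1/\delta)$. Then, for all sufficiently large $T$,*
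$$\frac{c_1h}{\sqrt{\ln\ln(1/\delta)}}\le V_T^{\rm ran}(h,\delta)\le\frac{c_2h}{\sqrt{\ln\ln(1/\delta)}}.$$

*Proof.* The first inequality follows from Theorem 3.5. For the second, let $n:=\lfloor\log_2\ln(1/\delta)\rfloor-3$. Then $1\le n<N$ and $n\ge\frac15\log_2\ln(1/\delta)$. We show that $V_T^{\rm ran}\le40h/\sqrt n$.

*The random market.* Let $E_1,\dots,E_n$ be independent exponential variables with means $\mu_i:=2^{n-i}$. Define
$$z_1:=1,\qquad z_{i+1}:=\tfrac12z_ie^{-E_i},\qquad z_*:=z_{n+1}/8.$$
Choose $\omega\in[\frac43h^2,2h^2]$ with $\omega T/n$ an integer, and note that $\omega\le1/2$. The first phase consists of $n$ blocks of $\omega T/n$ periods. In block $i$, asset $i$ returns $z_i$ and all other assets return $0$. All later returns equal $-\omega z_*/(1-\omega)$.

*A good constant portfolio.* Put weight $z_{n+1}/z_i$ on asset $i$ for $i\le n$. These weights sum to at most $1$, and we put the remainder on asset $n+1$. This portfolio returns $8z_*$ throughout the first phase. It has $m=7\omega z_*$ and $v\le65\omega z_*^2$, so its Sharpe ratio is at least $\sqrt{49\omega/65}\ge h$. Its volatility is at least $z_{n+1}\sqrt{\omega(1-\omega)}\ge hz_{n+1}/2$.

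We have $\mathbb E\ln(1/z_{n+1})\le2^{n+1}\le\frac14\ln(1/\delta)$. By Markov's inequality, $z_{n+1}\ge\sqrt\delta$ with probability at least $1/2$. Since $h/2\ge\sqrt\delta$, the market lies in $\mathcal M(h,\delta)$ on this event.

*The Sharpe ratio of a strategy.* Fix the random numbers of the strategy. Its average return $a_i\in[0,z_i]$ in block $i$ is then a function of $z_1,\dots,z_i$. Let $A:=\max_ia_i$, and let $v_1\ge\omega A^2/n$ be the contribution of the first phase to $v(X)$. We have
$$m(X)=\frac\omega n\sum_{i=1}^n(a_i-z_*).$$
If $m(X)>0$, then $m(X)^2\le\omega v_1$ by the Cauchy–Schwarz inequality. In that case $\sigma(X)^2\ge(1-\omega)v_1\ge\omega A^2/(2n)$.

Let $\nu$ be the first index $i$ with $a_i>z_{i+1}$, or $n$ if there is none, and let
$$Z:=\#\{i\le\nu:\ a_i>z_*\}.$$
If $\nu<n$, then $\sum_{i>\nu}a_i\le2z_{\nu+1}\le2A$. In all cases, therefore, $\sum_i(a_i-z_*)\le(Z+2)A$. It follows that
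$$\max\{S(X),0\}\le(Z+2)\sqrt{2\omega/n}\le\frac{2h(Z+2)}{\sqrt n}. \tag{4.2}$$

*The expectation of $Z$.* Write $z_*=z_{i+1}e^{-W_i}$, where
$$W_i:=\ln8+\sum_{l=i+1}^n(E_l+\ln2).$$
With $q=n-i$,
$$\mathbb E\,e^{W_i/\mu_i}=2^{(q+3)/2^q}\prod_{l=1}^q(1-2^{-l})^{-1}\le8.$$
Indeed, the value is $8$ for $q=0,1$, is $2^{5/4}\cdot\frac83$ for $q=2$, and is below $2^{3/4}\cdot4$ for $q\ge3$. The variable $W_i\ge0$ is independent of $E_i$. Hence, for every real $w$,
$$\mathbb P(E_i+W_i>w)=\mathbb E\min\{1,e^{(W_i-w)/\mu_i}\}\le8\min\{1,e^{-w/\mu_i}\}=8\,\mathbb P(E_i>w).$$
Both $a_i$ and the event $\{i\le\nu\}$ are determined by $z_1,\dots,z_i$, which are independent of $(E_i,W_i)$. Condition on these variables and, when $a_i>0$, take $w=\ln(z_i/(2a_i))$. We obtain
$$\mathbb P(i\le\nu,\ a_i>z_*)\le8\,\mathbb P(i\le\nu,\ a_i>z_{i+1}).$$
The events on the right are disjoint for different $i$. Thus $\mathbb EZ\le8$.

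By (4.2), $\mathbb E\max\{S(X),0\}\le20h/\sqrt n$. This remains true after averaging over the random numbers of the strategy. The market lies in $\mathcal M(h,\delta)$ with probability at least $1/2$, so some fixed market in that class has $\mathbb E\,S(X)\le40h/\sqrt n$. ∎

### 4.4 The exact deterministic competitive ratio

We now allow general prior information. Let $\mathcal U\subset(0,\infty)^2$ be a nonempty compact set of pairs $(h,s)$, each consisting of a Sharpe ratio and a volatility. Define
$$\rho_T(\mathcal U):=\sup_{\text{deterministic}}\ \inf\ \frac{S(X)}{S(x)},$$
where the infimum runs over all markets and all $x\in\Omega$ with $(S(x),\sigma(x))\in\mathcal U$.

We study $\rho_T(\varepsilon\mathcal U)$ as $\varepsilon\to0$. This is the usual scaling for frequent trading, in which both coordinates are proportional to the square root of the period length.

For a locally square-integrable function $y\ge0$, let
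$$\Phi_y(\tau;h,s):=\int_0^\tau y+s(h-\sqrt\tau).$$
Call $c>0$ *admissible* if some such $y$ satisfies
$$\Phi_y(\tau;h,s)\ge c\,h\,\|y\|_\tau\qquad\text{for all }\tau\ge0\text{ and }(h,s)\in\mathcal U. \tag{4.3}$$
Let $\Gamma(\mathcal U)$ be the supremum of the admissible numbers. For a constant $y\equiv Y>0$, condition (4.3) is a quadratic inequality in $\sqrt\tau$. It holds exactly when
$$c\le2q-q^2\quad\text{for }q=\sqrt{s/(hY)}\text{ and all }(h,s)\in\mathcal U. \tag{4.4}$$
Taking $Y$ large shows that $\Gamma(\mathcal U)>0$.

The following lemma turns a solution of (4.3) into a schedule with some slack.

**Lemma 4.4.** *If $c$ is admissible and $0<c'<c$, then there are a schedule $\tilde y$ and $\kappa>0$ such that*
$$\Phi_{\tilde y}(\tau;h,s)\ge c'h\|\tilde y\|_\tau+\kappa(1+\sqrt\tau)\qquad\text{for all }\tau\ge0\text{ and }(h,s)\in\mathcal U. \tag{4.5}$$

*Proof.* Let $y$ satisfy (4.3). We claim that $\|y\|_{h^2}>0$ for every $(h,s)\in\mathcal U$. Otherwise, at $\tau=(1+c^2)h^2$, the Cauchy–Schwarz inequality would give $\int_0^\tau y\le ch\|y\|_\tau$. Since $h<\sqrt\tau$, this would contradict (4.3).

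It follows that $\Phi_y>0$ everywhere. Taking $\tau=h^2$ in (4.3) also shows that $c\le1$.

Let $h_+$ and $s_+$ be the largest values of the two coordinates on $\mathcal U$. Set $Y:=\|y\|_{h_+^2}/h_+$, and choose $\tau_1\ge h_+^2$ with $(s_++1)/\sqrt{\tau_1}\le Y$. Define $\tilde y:=y+\kappa$ on $[0,\tau_1]$ and $\tilde y:=Y$ afterwards.

On the compact set $[0,\tau_1]\times\mathcal U$, the continuous function $\Phi_y-c'h\|y\|_\tau$ is at least $(1-c'/c)\Phi_y$, so it has a positive minimum. Hence (4.5) holds there for small $\kappa\in(0,1]$. For $\tau>\tau_1$, the left side of (4.5) minus the right side has derivative
$$Y-\frac{s+\kappa}{2\sqrt\tau}-\frac{c'hY^2}{2\|\tilde y\|_\tau}\ge Y-\frac Y2-\frac Y2=0.$$
So (4.5) holds for all $\tau$. ∎

**Theorem 4.5.** *For every $N\ge2$ and every nonempty compact $\mathcal U\subset(0,\infty)^2$,*
$$\lim_{\varepsilon\to0}\liminf_{T\to\infty}\rho_T(\varepsilon\mathcal U)=\lim_{\varepsilon\to0}\limsup_{T\to\infty}\rho_T(\varepsilon\mathcal U)=\Gamma(\mathcal U).$$

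*Proof.* We first prove the lower bound. Let $0<c'<\Gamma(\mathcal U)$, and take $\tilde y$ and $\kappa$ from Lemma 4.4. Run Algorithm 1 with the schedule $\tau\mapsto\tilde y(\tau/\varepsilon^2)$, and put $u:=\tau_T/\varepsilon^2$. Then $\sqrt{v(X)}=\varepsilon\|\tilde y\|_u$.

A portfolio with $(S(x),\sigma(x))=\varepsilon(h,s)$ has $m(x)=\varepsilon^2hs$ and $\sqrt{v(x)}=\varepsilon s\sqrt{1+\varepsilon^2h^2}$. By (3.1),
$$m(X)\ge\varepsilon^2\Big(\Phi_{\tilde y}(u;h,s)-s\big(\sqrt{1+\varepsilon^2h^2}-1\big)\sqrt u\Big)-R.$$
Take $\varepsilon$ so small that $s(\sqrt{1+\varepsilon^2h^2}-1)\le\kappa$ on $\mathcal U$, and then $T$ so large that $R<\varepsilon^2\kappa$. Now (4.5) gives $m(X)>c'\varepsilon h\sqrt{v(X)}$. Hence $S(X)\ge c'S(x)$.

For the upper bound, let $c>0$ and suppose that $\limsup_T\rho_T(\varepsilon\mathcal U)>c$ along a sequence $\varepsilon\to0$. We show that $c$ is admissible. For each $\varepsilon$ in the sequence, choose $T\ge\varepsilon^{-6}$ and a strategy with ratio at least $c$.

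Let asset 1 have independent returns $e_t\in\{-1,1\}$ with mean $\sqrt\varepsilon$, and let the other assets return $0$. Let $p_t$ be the strategy's weight on asset 1. By Doob's maximal inequality, there is a realization for which
$$\Big|\sum_{t\le k}(e_t-\sqrt\varepsilon)\Big|\le2\sqrt T\quad\text{and}\quad\Big|\sum_{t\le k}p_t(e_t-\sqrt\varepsilon)\Big|\le2\sqrt T\qquad\text{for all }k\le T.$$
Fix this realization, and set $y_\varepsilon(\tau):=p_{\lceil\varepsilon\tau T\rceil}/\sqrt\varepsilon$ for $0<\tau\le1/\varepsilon$.

Now fix $\tau>0$ and $(h,s)\in\mathcal U$. Use the above returns for the first $\lceil\varepsilon\tau T\rceil$ periods, and let all later returns equal a number $d$. For $b\in[0,2s/\sqrt\tau]$, consider the portfolio with weight $b\sqrt\varepsilon$ on asset 1 and the remainder on asset 2. The first phase contributes $\varepsilon^2b\tau+O(\varepsilon^3)$ to its mean.

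Choose $d=d(b)$ so that the mean of this portfolio is exactly $\varepsilon^2hs$. Then $d=O(\varepsilon^2)$, and its variance is $\varepsilon^2b^2\tau+O(\varepsilon^4)$. By continuity, some $b=s/\sqrt\tau+o(1)$ makes its volatility exactly $\varepsilon s$, and thus its Sharpe ratio exactly $\varepsilon h$.

On the resulting market, the first phase contributes $\varepsilon^2\int_0^\tau y_\varepsilon+O(\varepsilon^3)$ to $m(X)$, and the second contributes $\varepsilon^2(hs-s\sqrt\tau+o(1))$. Also $v(X)\ge\varepsilon^2\|y_\varepsilon\|_\tau^2$. The guarantee $S(X)\ge c\varepsilon h$ and (1.2) therefore give
$$\Phi_{y_\varepsilon}(\tau;h,s)+o(1)\ge(1-o(1))\,ch\,\|y_\varepsilon\|_\tau . \tag{4.6}$$

It remains to pass to the limit. Fix one pair $(h,s)\in\mathcal U$ and let $\Delta:=(ch/4)^2$. For $\tau\ge\Delta$,
$$\int_0^\tau y_\varepsilon\le\sqrt\tau\,\|y_\varepsilon\|_{\tau-\Delta}+\frac{ch}4\|y_\varepsilon\|_\tau.$$
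Combined with (4.6), this gives, for small $\varepsilon$,
$$\frac{ch}4\|y_\varepsilon\|_\tau\le\sqrt\tau\,\|y_\varepsilon\|_{\tau-\Delta}+hs+1.$$
By induction over $\tau=\Delta,2\Delta,\dots$, the functions $y_\varepsilon$ remain bounded in each $L^2[0,\tau]$ as $\varepsilon\to0$. A diagonal subsequence converges weakly on every bounded interval to some $y\ge0$. The integrals in (4.6) converge, and the norm is weakly lower semicontinuous. Hence $y$ satisfies (4.3), and $c$ is admissible. ∎

**Corollary 4.6.** *If $\mathcal U=[h_0,Kh_0]\times[s_0,Ks_0]$ with $h_0,s_0>0$ and $K\ge1$, then $\Gamma(\mathcal U)=4K/(1+K)^2$.*

*Proof.* The substitution $y(\tau)\mapsto(s_0/h_0)\,y(\tau/h_0^2)$ reduces the claim to $h_0=s_0=1$. For $Y=(1+K)^2/(4K)$, the number $q$ in (4.4) lies in $[2/(1+K),\,2K/(1+K)]$. On this interval, $2q-q^2\ge4K/(1+K)^2$.

Conversely, let $y$ and $c$ satisfy (4.3), and put $a=\sqrt\tau$ and $b=c\|y\|_\tau$. Then $\int_0^\tau y\le ab/c$. Averaging (4.3) over the corners $(1,K)$ and $(K,1)$ gives
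$$\frac{ab}c\ge\frac{(1+K)(a+b)}2-K.$$
By continuity, we can choose $\tau$ with $a+b=4K/(1+K)$. The right side is then $K$, while $ab\le4K^2/(1+K)^2$. Thus $c\le4K/(1+K)^2$. ∎

For example, if the Sharpe ratio and the volatility are each known to within a factor of two, the limiting deterministic competitive ratio is $8/9$.

## 5 Conclusion

For long horizons, a target $h\le1/2$ and a small volatility floor $\delta$, we have determined how much of the target Sharpe ratio a fully invested strategy can guarantee. Deterministic strategies lose a factor of order $\sqrt{\ln(1/\delta)}$, and we have found its leading constant. On markets fixed in advance with at least $\log_2\ln(1/\delta)$ assets, randomized strategies lose a factor of order $\sqrt{\ln\ln(1/\delta)}$ in expectation. When Sharpe ratios and volatilities are small per period, the deterministic competitive ratio is the value of the one-dimensional problem (4.3), for any number $N\ge2$ of assets.

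These are worst-case results. We have not optimized the constants in Theorem 3.5, and its bound exceeds that of Theorem 3.2 only for extremely small $\delta$. The optimal randomized guarantee for a fixed number of assets as $\delta\to0$ remains open.
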